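# Approximation Schemes Parameterized by Rank-Width for Minimizing Positive and Signed Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two relatives of the positive half-product problem are studied. In both, a non-negative quadratic function of $n$ boolean variables is minimized, and a tree layout of the variables is given in which every cut of the coefficient matrix has real rank at most $r$. No non-negative factorization is assumed. The first problem allows any non-negative integer coefficients, at most $W$, on literals and pairs of literals, and ranks are taken in the matrix indexed by literals. An $\varepsilon$-approximate solution is found in $r^{O(r^2)}(\log(nW)/\varepsilon)^{O(r)}n^2$ time. The second problem is to minimize the frustration of an Ising model with arbitrary signed couplings and fields, and ranks are taken in the coupling matrix. Here $(r\log n/\varepsilon)^{O(r)}n^2$ arithmetic operations suffice. Thus both problems have fixed-parameter approximation schemes, the first one when $W$ is polynomial in $n$. The exponent $O(r)$ is optimal under the Exponential Time Hypothesis. With three-valued variables, no approximation ratio can be guaranteed in fixed-parameter time unless FPT = W[1]. Two scheduling applications are given.

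## 1. Problems PQ (positive quadratic) and SQ (signed quadratic)

Building on Badics and Boros [2], Janiak, Kovalyov, Kubiak and Werner [8] gave a fully polynomial time approximation scheme (FPTAS) for minimizing the positive half-product

$$\sum_{i<j}a_ib_jx_ix_j+\sum_j h_j(1-x_j)+\sum_j g_jx_j+D,\qquad x\in\{0,1\}^n,$$

with non-negative data. (The sign of $g_j$ is that of their Lemma 1.) Its running time is $O(n^2\log A/\varepsilon)$, where $A=\sum a_j$. It works because the first $k$ variables act on the others through one non-negative number. We show that a running time of the same form survives when they act through $r$ numbers of arbitrary signs.

A *literal* is a variable $x_j$ or its complement $\bar x_j=1-x_j$. An assignment is identified with the set of its true literals.

**Problem PQ:**

$$F(x)=\sum_{\{\ell,\ell'\}\subseteq x}q_{\ell\ell'}+\sum_{\ell\in x}g_\ell\to\min,\qquad x\in\{0,1\}^n,$$

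where the first sum is over pairs of distinct literals, and all coefficients are integers in $[0,W]$, $W\ge1$. This is the weighted minimum 2-CNF deletion problem.

**Problem SQ:**

$$G(\sigma)=\sum_{i<j}\tfrac12\big(|J_{ij}|-J_{ij}\sigma_i\sigma_j\big)+\sum_j c_j(\sigma_j)\to\min,\qquad \sigma\in\{-1,1\}^n,$$

where the $J_{ij}$ are rationals of arbitrary signs and the $c_j(\pm1)$ are non-negative rationals. Special cases are weighted Min-UnCut and weighted correlation clustering with two clusters.

A *layout* is a rooted binary tree whose leaves are the variables. A node is identified with the set $L$ of variables below it, and $\bar L$ is the set of the other variables. For PQ, let $\rho(L)$ be the real rank of the submatrix of the symmetric matrix $(q_{\ell\ell'})$ whose rows are the literals of $L$ and whose columns are the literals of $\bar L$. For SQ, let $\rho(L)$ be the rank of the $L\times\bar L$ submatrix of the symmetric matrix $(J_{ij})$. The *width* of a layout is the largest $\rho(L)$ over its nodes, and the least possible width is the *rank-width*.

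We assume that a layout of width at most $r$ is given. For SQ this is no restriction, since the algorithm of Oum and Seymour [12] finds a layout of width at most $3r+1$ with $2^{O(r)}n^{O(1)}$ rank computations. A positive half-product has width at most 1 in the layout with inner nodes $\{1,\dots,k\}$.

A solution is *$\varepsilon$-approximate* if its value is at most $1+\varepsilon$ times the optimum. Adding a non-negative constant to the objective preserves this property. We take $1/\varepsilon$ to be a positive integer and $n,r\ge2$.

We give deterministic schemes with the running times stated in the abstract. For fixed $r$, each is a FPTAS. Since $(\ln n)^k\le k!\,n$, the bounds are at most

$$r^{O(r^2)}\varepsilon^{-O(r)}n^3\ \text{ for PQ with }W=n^{O(1)},\qquad (r/\varepsilon)^{O(r)}n^3\ \text{ for SQ}.$$

In particular, SQ has a polynomial time approximation scheme even for $r=O(\log n/\log\log n)$. The result for SQ does not follow from that for PQ, because the positive part of a matrix of rank two, such as $(i-j)$, can have arbitrarily large rank.

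The closest earlier result is due to Lampis [10], who approximates Max-Cut on graphs of clique-width $w$ in randomized $(\log n/\varepsilon)^{O(w)}n^{O(1)}$ time. We use his observation that rounding errors stay small on a tree of logarithmic height. His states, like those of [8], are short lists of non-negative sums that can be rounded one by one. Elbassioni and Nguyen [6] also rely on a non-negative factorization. Low real rank provides no such lists, and this is the main difficulty below.

Other related results concern different classes. DeHaan and Lee [4] approximate boolean Max-2-CSP in randomized $n^{O(r/\varepsilon^2)}$ time when the constraint graph, rather than the coefficient matrix, has rank-width $r$. Karpinski and Schudy [9] give schemes for dense minimization problems. Veldt, Wirth and Gleich [14] solve correlation clustering exactly for positive semidefinite matrices of fixed rank, and prove NP-hardness with one negative eigenvalue.

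The following balancing argument is standard; see Courcelle and Kanté [3].

**Lemma 1** A layout of width at most $r$ can be turned, in $O(n^2)$ time, into a layout of width at most $14r$ and height $O(\log n)$.

**Proof.** We have $\rho(L)=\rho(\bar L)$, and $\rho$ is subadditive on disjoint sets. Call a connected subtree a *piece* if at most two edges leave it. The variables of a piece have $\rho\le2r$.

Delete a centroid of a piece. This leaves at most three components of at most half the size, and at most one of them has three leaving edges. In that component, delete the node where the paths between the three edges meet. The piece is now split into at most five pieces of at most half the size and at most two single nodes. Treat the pieces recursively, drop the parts without variables, and join the others in any order. Every union formed has $\rho\le14r$. ∎

In Sections 2 and 3, $r$ denotes the width bound after balancing, and $h=O(\log n)$ is the height.

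Both schemes use the following operation. Suppose that each member of a list has a cost and a vector in a normed space of dimension at most $r$. To *$\xi$-trim* the list, scan it in non-decreasing order of cost, and keep a member if its vector is at distance more than $\xi$ from the vectors of all members kept before. Every member is then within distance $\xi$ of a kept member of no larger cost. By comparing volumes, a ball of radius $K$ contains at most $(1+2K/\xi)^r$ kept vectors.

## 2. An approximation scheme for problem PQ

Fix a node $L$ other than the root. For an assignment $s$ on $L$, let $F_L(s)$ be the sum of the terms of $F$ that involve only variables of $L$. For a literal $\ell$ of $L$, let $Q_\ell$ be its row $(q_{\ell j})$, where $j$ ranges over the literals of $\bar L$. For a set $A$ of literals of $L$, put $U(A)=\sum_{\ell\in A}Q_\ell$. For every assignment $t$ on $\bar L$,

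$$F(s,t)=F_L(s)+\sum_{j\in t}U_j(s)+F_{\bar L}(t).$$

We say that $x$ *$\delta$-covers* $y$ if

$$F_L(x)\le(1+\delta)F_L(y)\quad\text{and}\quad U(x)\le(1+\delta)U(y).$$

Inequalities between vectors are componentwise.

Our aim is to cover any list of assignments by a short list. A sublist will not do. If $Q_{x_i}=((i-j)^2)_{j=1}^m$ and $Q_{\bar x_i}=0$ for $i=1,\dots,m$, then the rank is at most three, but none of the $m$ unit vectors covers another for any $\delta$. We therefore create new assignments by removing literals that are rare in the list.

For $\ell\in A$, let $\lambda_A(\ell)$ be the least $\lambda\ge0$ such that $Q_\ell\le\lambda U(A)$. The next lemma is a known bound on total sensitivity (cf. [11]), proved with a barycentric spanner [1].

**Lemma 2** $\sum_{\ell\in A}\lambda_A(\ell)\le r$.

**Proof.** In the matrix with rows $Q_\ell$, $\ell\in A$, delete the zero columns and scale the others to have sum 1. Then $\lambda_A(\ell)$ is the largest entry of row $\ell$. Among the columns, choose a basis of the column space of maximum volume. By Cramer's rule, every column is a combination of the basic columns with coefficients in $[-1,1]$. Hence $\lambda_A(\ell)$ is at most the sum of the basic entries of row $\ell$. Summing over $\ell$ gives at most $r$. ∎

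Let $S$ be a non-empty list of assignments on $L$, possibly with repetitions, and let $f(\ell)$ be the fraction of its members that contain $\ell$. For $\theta\le1/4$, obtain $s^\theta$ from $s$ by replacing every literal with $f(\ell)<\theta$ by its complement.

**Lemma 3** Let $0<\eta\le1/4$ and $0<\gamma\le1$.

(i) There is $\theta\in[\eta^2,\eta]$ such that $\sum_{s\in S}F_L(s^\theta)\le(1+8\eta)\sum_{s\in S}F_L(s)$.

(ii) For every $\theta\le\eta$, all but a fraction $2\eta r/\gamma$ of the members of $S$ satisfy $U(s^\theta\setminus s)\le\gamma U(s)$.

**Proof.** (i) Let $\theta=1/\tau$, where $\tau$ is uniform on $[\eta^{-1},\eta^{-2}]$. Consider a term with literals $\ell,\ell'$, where $f(\ell)\le f(\ell')$. For a linear term take $\ell=\ell'$. Put $\alpha=f(\ell)$ and $\beta=1-f(\ell')$. Let $p$ and $p(\tau)$ be the fractions of members that contain both literals before and after the replacement. Then $p\ge\alpha-\beta$. It suffices to show that the mean of $p(\tau)$ is at most $(1+8\eta)p$.

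Suppose that $\alpha\ge1/2$. If $\beta\ge\theta$, neither literal is added to any member, and $p(\tau)\le p$. Otherwise $p\ge1/2-\eta\ge1/4$. Each literal is added to at most a fraction $\eta$ of the members, so $p(\tau)\le p+2\eta\le(1+8\eta)p$.

Suppose that $\alpha<1/2$. Then $\ell$ is never added, so $p(\tau)\le\alpha$. For $\tau<1/\alpha$, the literal $\ell$ is removed and $p(\tau)=0$. For $\tau\ge1/\beta$, the literal $\ell'$ is not added and $p(\tau)\le p$. Put $T=\min\{\eta^{-2},1/\beta\}$, reading $1/0$ as $\infty$. Since $\beta T\le1$, we have $\alpha T-1\le(\alpha-\beta)T\le pT$. Therefore

$$\int_{\eta^{-1}}^{\eta^{-2}}p(\tau)\,d\tau\le\max\{\alpha T-1,0\}+p(\eta^{-2}-T)\le p\eta^{-2}.$$

The mean is thus at most $p/(1-\eta)\le(1+8\eta)p$.

(ii) Let $A$ be the set of complements of the literals with $f(\ell)<\theta$. Then $s^\theta\setminus s=A\setminus s$. Put $e(s)=\sum_{\ell\in A\setminus s}\lambda_A(\ell)$. Each literal of $A$ is missing from at most a fraction $\eta$ of the members, so the average of $e(s)$ is at most $\eta r$ by Lemma 2. Hence $e(s)\le\gamma/2$ for all but a fraction $2\eta r/\gamma$ of the members. For these,

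$$U(A\setminus s)\le\tfrac\gamma2U(A)\le\tfrac12U(A\setminus s)+\tfrac\gamma2U(s),$$

which gives the claim. ∎

The next lemma is the main step. Its bound depends only logarithmically on the number of coordinates of $U$, although each coordinate is approximated with a relative error.

**Lemma 4** Let $0<\delta\le1$. There is a number $M=r^{O(r^2)}(\log(nW)/\delta)^{O(r)}$ with the following property. For any non-empty list $Y$ of assignments on $L$, one can compute in $|L|\,n\,(M|Y|)^{O(1)}$ time a list $X$ such that $|X|\le M\log_2(2|Y|)$ and every member of $Y$ is $\delta$-covered by a member of $X$.

**Proof.** Set

$$R=\lceil\log_2(nW)\rceil,\quad N=(r+1)R,\quad \gamma=\frac{\delta}{4N},\quad \eta=\frac{\gamma^2}{8r},$$

$$K=(r+1)!\,(16r)^r,\qquad \xi=\frac{\delta}{34r^2}.$$

Then $\gamma,\eta\le1/4$, and

$$(1+\gamma)^N\le1+\delta/2,\qquad(1+8\eta)^N\le1+\delta/8.\tag{1}$$

Assume first that all values $F_L(y)$, $y\in Y$, lie in one interval $[c,(1+\delta/4)c]$, $c\ge0$. We show how to cover a fraction $\delta/8$ of $Y$.

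For each $y\in Y$ create a *record* with origin $y$ and current assignment $s=y$. Call the following procedure on the list of all records, with $B$ equal to the all-one vector $\mathbf 1$.

**Procedure Split$(S,B)$.** Let $m$ be the size of $S$ at the time of the call, and put $\|z\|=\max_j|z_j|/B_j$. For $\Lambda=2^R,2^{R-1},\dots$, as long as $\Lambda>K$, perform a *round* consisting of (a) and (b).

(a) For each literal with $Q_\ell\ne0$, put $b_\ell=\Lambda Q_\ell/\|Q_\ell\|$. Say that $\ell$ *fits* a record if $b_\ell\le8r\,U(s)$. While some literal $\ell$ fits at least $\eta^3m$ records of $S$, remove these records from $S$ and call Split on them with the vector $B+b_\ell$.

(b) If $S$ is not empty, choose $\theta$ for its current assignments by Lemma 3(i). Delete every record that violates $U(s^\theta\setminus s)\le\gamma U(s)$ or $\|U(s^\theta)\|\le\Lambda/2$. In the other records, replace $s$ by $s^\theta$.

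After the last round, $\xi$-trim the current assignments of $S$, with costs $F_L(s)$, vectors $U(s)$ and the norm $\|\cdot\|$. Output the kept assignments.

Since $B\ge\mathbf 1$ and $U(s)\le nW\mathbf 1$, every round starts with $\|U(s)\|\le\Lambda$ for all records of $S$. The trimming starts with $\|U(s)\|\le K$. Each replacement in (b) multiplies every coordinate of $U(s)$ by at most $1+\gamma$.

*The recursion has depth at most $r$.* Suppose that there are $r+1$ nested calls below the initial one. Let $b^1,\dots,b^{r+1}$ be the vectors added for them, in rounds with values $\Lambda_1,\dots,\Lambda_{r+1}>K$. Put $B^i=\mathbf 1+b^1+\dots+b^i$. By the definition of $b^i$, there is a coordinate $j_i$ with

$$b^i_{j_i}=\Lambda_iB^{i-1}_{j_i}.$$

Take a record passed to the last call, and let $s^i$ be its assignment when $b^i$ was chosen. This record has undergone at most $N$ replacements, so (1) gives $U(s^k)\le2U(s^i)$ for $k>i$. Therefore

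$$b^k_{j_i}\le B^{i-1}_{j_i}\le b^i_{j_i}/K\qquad(k<i),$$

$$b^k_{j_i}\le8rU_{j_i}(s^k)\le16rU_{j_i}(s^i)\le16r\Lambda_iB^{i-1}_{j_i}=16r\,b^i_{j_i}\qquad(k>i).$$

The matrix $(b^k_{j_i}/b^i_{j_i})_{k,i}$ has order $r+1$ and a unit diagonal. Each permutation other than the identity uses an entry with $k<i$, so it contributes at most $(16r)^r/K=1/(r+1)!$ in absolute value to the determinant. The determinant is therefore positive. But every $b^k$ is a multiple of some $Q_\ell$, so the rank is at most $r$. This is a contradiction.

Consequently, every record takes part in at most $N$ rounds. A call makes at most $\eta^{-3}$ direct subcalls, so the total output has size at most

$$2\eta^{-3r}(1+2K/\xi)^r=r^{O(r^2)}(R/\delta)^{O(r)}.\tag{2}$$

*Few records are deleted.* Consider one execution of (b). By Lemma 3(ii), at most $2\eta rm/\gamma$ records violate the first condition.

Let $Z$ be the set of literals with $f(\ell)\ge\eta^2$, so that $s^\theta\cap s\subseteq Z$. For $\ell\in s$ we have $\|Q_\ell\|\le\lambda_s(\ell)\Lambda$. Lemma 2 gives $\sum_{\ell\in s}\|Q_\ell\|\le r\Lambda$, and averaging over $S$ gives

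$$\sum_{\ell\in Z}\|Q_\ell\|\le r\Lambda/\eta^2.$$

After (a), each literal fits fewer than $\eta^3m$ records. Hence the total norm of the literals of $Z$ that fit a record, summed over all records, is at most $\eta r\Lambda m$. This total norm exceeds $\Lambda/8$ for at most $8\eta rm$ records.

If $\ell\in s$ and $Q_\ell\neq0$, then $b_\ell\le(\Lambda\lambda_s(\ell)/\|Q_\ell\|)\,U(s)$. So a literal of $s$ that does not fit has $\|Q_\ell\|\le\Lambda\lambda_s(\ell)/(8r)$. By Lemma 2, such literals have total norm at most $\Lambda/8$. Apart from the exceptional records counted above, we obtain

$$\|U(s^\theta)\|\le\Lambda/8+\Lambda/8+\gamma\Lambda\le\Lambda/2.$$

Thus a round deletes at most $(2/\gamma+8)\eta rm\le4\eta rm/\gamma$ records. Calls of the same depth receive disjoint sets of records. In total, at most $4N\eta r|Y|/\gamma=\delta|Y|/8$ records are deleted.

*Many origins are covered.* Order the rounds by the depth of their call and then by decreasing $\Lambda$. This gives at most $N$ stages, and the rounds of one stage act on disjoint lists. By Lemma 3(i) and (1), the final costs of the surviving records sum to at most

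$$(1+\delta/8)(1+\delta/4)c|Y|\le(1+\delta/2)c|Y|.$$

Hence at most $(1-\delta/4)|Y|$ survivors have cost above $(1+\delta)c$; for $c=0$ there are none. At least $\delta|Y|/8$ records therefore survive with $F_L(s)\le(1+\delta)F_L(y)$.

Take such a record, and let $B$ be the vector of the call in which it is trimmed. By (1), $U(s)\le(1+\delta/2)U(y)$. At most $r$ vectors have been added to form $B$, each at most $16rU(y)$. Trimming gives an output $x$ with $F_L(x)\le F_L(s)$ and

$$U(x)\le U(s)+\xi B\le(1+\delta/2+16r^2\xi)\,U(y)+\xi\mathbf 1.$$

If $U_j(y)=0$, then $U_j(x)\le\xi<1$, and $U_j(x)=0$ by integrality. Otherwise $U_j(y)\ge1$, and $U_j(x)\le(1+\delta/2+17r^2\xi)U_j(y)=(1+\delta)U_j(y)$. Thus $x$ $\delta$-covers $y$.

*Arbitrary lists.* The values of $F_L$ are integers between $0$ and $n^2W$, so $Y$ splits into $O(R/\delta)$ groups of the kind considered above. In each group, run the procedure, remove the covered members and repeat. After $O(\delta^{-1}\log(2|Y|))$ runs the group is empty. Together with (2), this gives the bound on $|X|$.

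In a round, the vector $U(s)$ and the fitting literals are found in $O(|L|n)$ operations per record. The sets $\{\ell:f(\ell)<\theta\}$ are nested, so all thresholds can be compared by changing one variable at a time, in $O(|L|^2)$ operations per record. The entries of $B$ have a common denominator that is a product of at most $r$ coefficients, and they have $O(rR)$ bits. The time bound follows. ∎

**Algorithm $A_\varepsilon$**

Step 1. **(Initialization)** Balance the layout by Lemma 1 and set $\delta=\varepsilon/(6h)$. For each leaf $L$, let $X_L$ consist of its two assignments.

Step 2. **(Recursion)** Process the inner nodes in order of increasing height. For a node $L$ with children $L'$ and $L''$, form $Y_L=X_{L'}\times X_{L''}$. Unless $L$ is the root, compute $X_L$ from $Y_L$ by Lemma 4.

Step 3. **(Output)** Return a member of the list $Y_L$ of the root with the least objective value.

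**Theorem 1** Given an instance of PQ with a layout of width at most $r$, algorithm $A_\varepsilon$ finds an $\varepsilon$-approximate solution in $r^{O(r^2)}(\log(nW)/\varepsilon)^{O(r)}n^2$ time.

**Proof.** Start with an optimal solution $y$ and modify it in stages $k=1,\dots,h-1$. The nodes of height $k$ are disjoint. By induction, the restriction $y_L$ of $y$ to such a node $L$ belongs to $Y_L$. Replace each $y_L$ by an $x_L\in X_L$ that $\delta$-covers it.

The cost inside a replaced node grows by a factor of at most $1+\delta$. So does the cost between a replaced node and the unchanged variables. For two replaced nodes $L$ and $L'$, apply first $U(x_L)\le(1+\delta)U(y_L)$ and then the same inequality for $L'$. The cost between them grows by a factor of at most $(1+\delta)^2$. The final solution belongs to the list of the root, and its value is at most $(1+\delta)^{2h}\le1+\varepsilon$ times the optimum.

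We may take $M\ge32$. If both children of $L$ have lists of size at most $M^2$, then $|X_L|\le M\log_2(2M^4)\le M^2$. So a node $L$ takes $|L|\,nM^{O(1)}$ time. Finally, $\sum_L|L|=O(n\log n)$ and $1/\delta=O(\log n/\varepsilon)$. ∎

## 3. An approximation scheme for problem SQ

For SQ the dependence on the size of the coefficients can be removed. Fix a node $L$ other than the root, and define $G_L$ in the same way as $F_L$. For $s\in\{-1,1\}^L$ and $i\in L$, put

$$U(s)=\Big(\sum_{i\in L}s_iJ_{ij}\Big)_{j\in\bar L},\qquad d_i=\sum_{j\in\bar L}|J_{ij}|.$$

Write $d(A)=\sum_{i\in A\cap L}d_i$. Then

$$G(s,t)=G_L(s)+\phi(s,t)+G_{\bar L}(t),\qquad\phi(s,t)=\tfrac12\big(d(L)-U(s)\cdot t\big).\tag{3}$$

Let $\phi(s)=\min_t\phi(s,t)=\frac12(d(L)-\|U(s)\|_1)$. This is the least cost that $s$ can incur across the cut.

The next lemma shows that assignments with small $\phi(s)$ form few clusters, however large the couplings are. Its splitting process is in the spirit of partitions of a graph into few expanders [13].

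**Lemma 5** For every $c>0$, the vectors $U(s)$ with $\phi(s)\le c$ lie in at most $2^r$ balls of radius $12r^2c$ in the $\ell_1$ norm.

**Proof.** Consider only the entries $J_{ij}$ with $i\in L$ and $j\in\bar L$, and call $|J_{ij}|$ the weight of an entry. Call $\sigma=(s,t)$ *cheap* if $\phi(s,t)\le c$. If a cheap vector exists, we may change the signs of rows and columns so that the all-one vector is cheap. Then the negative entries have total weight at most $c$. For any cheap $\sigma$, the entries with $\sigma_i\ne\sigma_j$ have total weight at most $2c$, because $\sigma$ pays for the positive ones.

Start with the partition of all variables into one block. While some cheap $\sigma$ divides a block, according to sign, into two parts that both have $d>(4r+2)c$, split that block.

Suppose that $r$ splits occur. At that moment there are $r+1$ blocks, each with $d>(4r+2)c$, and the entries between different blocks have total weight at most $2rc$. For blocks $A$ and $A'$, put

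$$H_{AA'}=\sum_{i\in A\cap L}\ \sum_{j\in A'\cap\bar L}J_{ij}.$$

The matrix $H$ has rank at most $r$. On the other hand,

$$H_{AA}\ge d(A)-2rc-2c>2rc\ge\sum_{A'\ne A}|H_{AA'}|.$$

So $H$ is strictly diagonally dominant and has rank $r+1$, a contradiction.

The process therefore stops with at most $r$ blocks. Now any cheap vector can be made constant on every block by changing signs on a set with $d\le r(4r+2)c$. This moves $U(s)$ by at most $2r(4r+2)c\le12r^2c$. There are at most $2^r$ sign vectors that are constant on the blocks. ∎

Let $\omega$ be the least number such that, for some $\sigma$, no single term of $G(\sigma)$ exceeds $\omega$. It is found in $O(n^2\log n)$ operations by binary search with a 2-satisfiability test. The optimum $G^*$ satisfies $\omega\le G^*\le n^2\omega$.

**Algorithm $B_\varepsilon$**

Step 1. **(Initialization)** Compute $\omega$. If $\omega=0$, return the corresponding solution. Otherwise set $c_0=\omega/n$ and perform Step 1 of $A_\varepsilon$.

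Step 2. **(Recursion)** Form the lists $Y_L$ as in $A_\varepsilon$. Unless $L$ is the root, obtain $X_L$ as follows. Discard every $s$ with $\phi(s)>2n^2\omega$. Group the others by the least $c\in\{c_0,2c_0,4c_0,\dots\}$ with $\phi(s)\le c$. Then $\delta c$-trim each group, with costs $G_L(s)$, vectors $U(s)$ and the $\ell_1$ norm.

Step 3. **(Output)** Return a member of the list of the root with the least objective value.

**Theorem 2** Given an instance of SQ with a layout of width at most $r$, algorithm $B_\varepsilon$ finds an $\varepsilon$-approximate solution in $(r\log n/\varepsilon)^{O(r)}n^2$ arithmetic operations.

**Proof.** Modify an optimal solution in stages, as in the proof of Theorem 1. Let $y$ be the solution at the start of a stage, and assume inductively that $G(y)\le2G^*$. Then $\phi(y_L)\le G(y)\le2n^2\omega$, so no restriction $y_L$ is discarded. Replace each $y_L$ by its kept representative.

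By (3), one replacement increases $G$ by at most $\delta c/2\le\delta(\phi(y_L)+c_0)$, whatever the values outside $L$ are. A pair of variables crosses the cuts of at most two nodes of a stage, so $\sum_L\phi(y_L)\le2G(y)$. A stage has at most $n$ nodes, and $nc_0\le G(y)$. Thus a stage multiplies the value by at most $1+3\delta$. Since $(1+3\delta)^h\le1+\varepsilon\le2$, both the inductive assumption and the error bound follow.

There are $O(\log n)$ groups at a node. By Lemma 5, each keeps at most $2^r(1+24r^2/\delta)^r$ assignments. Evaluating a member of $Y_L$ takes $O(|L|n)$ operations, and computing a distance takes $O(n)$. Summing over the nodes gives the stated bound. ∎

## 4. Lower bounds

Lemma 3 depends on the variables being boolean. This restriction cannot be removed from Theorem 1.

**Theorem 3**

(i) Allow the variables of PQ to take three values, a literal being a variable together with a value. Then deciding whether the optimum is zero is W[1]-hard with parameter $r$, even if a layout is given and $W=n^{O(1)}$. Hence no approximation ratio can be guaranteed in $f(r)n^{O(1)}$ time unless FPT = W[1].

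(ii) Unless the Exponential Time Hypothesis fails, neither PQ with $W=1$ nor SQ has an approximation scheme with running time $f(r)(n/\varepsilon)^{o(r)}$.

Here $f$ is any computable function.

**Proof.** (i) We reduce from the W[1]-hard problem of finding a clique of size $k\ge2$ [5]. Delete isolated vertices and number the others $1,2,\dots$. Let $e_1,\dots,e_m$ be the ordered pairs of adjacent vertices.

For each $1\le\alpha<\beta\le k$, introduce a row of $m$ variables with values $-,0,+$. Charge 1 if the first variable is $+$, and 1 if the last is $-$. Charge 1 for every consecutive pair of values other than $(-,-)$, $(-,0)$, $(0,+)$ and $(+,+)$. A row is free of charge exactly when it has the form $-\cdots-0+\cdots+$, with the zero in any position.

If $e_i=(v,v')$, say that the value 0 of variable $i$ in row $(\alpha,\beta)$ *assigns* $v$ to $\alpha$ and $v'$ to $\beta$. Whenever literals of two different variables assign $v$ and $v''$ to the same index, charge $(v-v'')^2$ for this pair. The optimum is zero exactly when one can choose an ordered edge in each row so that the choices agree on all indices. This means that the graph has a clique of size $k$.

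Arrange the variables row after row, and take the prefixes as the inner nodes of the layout. Across a prefix, the charges for consecutive variables have rank at most 3. The charges $(v-v'')^2$ have rank at most 3 for each index. A leaf has only three literals. Hence the width is at most $3k+3$.

(ii) Fomin, Golovach, Lokshtanov and Saurabh [7] proved that, under this hypothesis, Max-Cut cannot be solved in $f(w)n^{o(w)}$ time on graphs given with a clique-width expression with $w$ labels. The expression yields a layout in which every cut of the adjacency matrix has at most $w$ distinct rows.

The number of uncut edges is an instance of SQ of width at most $w$, with $J_{ij}=-1$ on the edges. Written as the sum of $x_ix_j+\bar x_i\bar x_j$ over the edges, it is an instance of PQ of width at most $2w$. For $\varepsilon=1/n^2$, an $\varepsilon$-approximate solution is optimal. ∎

We do not know whether PQ has a fixed-parameter approximation scheme for exponentially large coefficients. In that case the factor $(\log W)^{O(r)}$ of Theorem 1 becomes $n^{O(r)}$.

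## 5. Scheduling with pairwise costs

In both problems below, $(a_{ij})$ is a symmetric integer matrix of rank at most $k$, where $k\ge2$. All other data are positive integers.

The first problem extends the single machine problem with controllable processing times of [8]. Job $j$ has weight $w_j$. It either keeps its processing time $u_j$, or is compressed to zero at cost $v_ju_j$. Every pair of uncompressed jobs incurs an additional cost $a_{ij}\ge0$, for example the squared distance between two integer feature vectors of dimension $k-2$. The objective is the total weighted completion time plus all these costs.

In the second problem, jobs with processing times $p_j$ and weights $w_j$ are scheduled on two identical machines. A pair with $a_{ij}>0$ costs $a_{ij}$ if its jobs are on different machines. A pair with $a_{ij}<0$ costs $|a_{ij}|$ if they share a machine. The objective is the total weighted waiting time plus these costs.

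**Theorem 4** An $\varepsilon$-approximate solution of the first problem can be found in $k^{O(k^2)}(\log(nW)/\varepsilon)^{O(k)}n^2$ time, where $W$ is the largest number in the input. For the second problem, $(k\log n/\varepsilon)^{O(k)}n^2$ arithmetic operations suffice.

**Proof.** Number the jobs in non-decreasing order of $u_j/w_j$ or $p_j/w_j$, respectively. By Smith's rule, each machine may process its jobs of positive length in this order, after the jobs of length zero.

In the first problem, let $x_j=1$ mean that job $j$ is uncompressed. The objective is

$$\sum_{i<j}(u_iw_j+a_{ij})x_ix_j+\sum_ju_jw_jx_j+\sum_ju_jv_j\bar x_j,$$

which is an instance of PQ with coefficients at most $2W^2$.

In the second problem, let $\sigma_j$ be the machine of job $j$. For $i<j$, separating the two jobs costs $J_{ij}=a_{ij}-p_iw_j$ more than keeping them together, and both costs are non-negative. So the objective equals $G(\sigma)$, with all $c_j=0$, plus a non-negative constant.

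In both cases, the layout with inner nodes $\{1,\dots,j\}$ has width at most $k+1$. Theorems 1 and 2 apply. ∎
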